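# Identification of non-gaussian linear causal models using a single column

Claude

*Autonomous unpublished manuscript*

## Abstract

Shimizu, Hyvärinen, Kano and Hoyer (2005) showed that a linear acyclic causal model with independent non-gaussian disturbances is determined by the distribution of its observed variables. The standard proof first identifies an independent component analysis (ICA) model and then resolves a permutation. We give a short, self-contained proof with neither stage. If two models differ, the last column in which they differ exhibits a disturbance of the first model that enters two disturbances of the second. Factoring one identity in two ways then gives a recurrence for its characteristic function, and the recurrence forces it to be gaussian. The argument uses no moments, densities or derivatives, and quotes no characterization theorem for the gaussian distribution. The correctness of the LiNGAM algorithm on exact input follows as a corollary.

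## 1 INTRODUCTION

A causal model can be learned from passive observation only if no competing model produces the same distribution. Linear models with gaussian disturbances fail this test already for two variables. The main result of Shimizu et al. (2005) is that linear acyclic models with non-gaussian disturbances pass it: the distribution determines the graph and every coefficient. How much theory is needed to see this?

Existing proofs mostly take one of two routes. The first rests on the theorem of Darmois (1953) and Skitovich (1953), whose usual proof combines repeated finite differences with theorems of Marcinkiewicz and Cramér. The original argument uses it through the identifiability of ICA (Comon 1994), and adds a lemma on permutations of triangular matrices. Shimizu et al. (2011) use it to find one exogenous variable at a time. Forré (2026) gives a complete account of the ICA approach, free of moment assumptions, by way of Fréchet's functional equation and Marcinkiewicz's theorem.

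The second route is the simplest that we know of. It identifies the ICA model from the fact that independence makes the Hessian of the log-density, or of the log-characteristic function, diagonal (Theis 2004). The short version of Hyvärinen et al. (2023, section 3.2) whitens the data, differentiates twice, and appeals to the uniqueness of an eigenvalue decomposition. It assumes smooth log-densities, which excludes uniform and Laplace disturbances. The version with characteristic functions covers these, but must allow for zeros of the functions whose logarithms are taken. Either version must still be followed by the permutation lemma. A further proof, due to Laplante et al. (2026), uses a strict Wasserstein inequality derived from Brenier's theorem.

Here we use acyclicity first. It points to a single disturbance, so there is no mixing matrix to identify, no permutation to resolve, and no induction over the variables. That disturbance is then shown to be gaussian by a direct calculation. From probability theory we need only the basic properties of characteristic functions: they are continuous, they multiply over independent sums, and they determine the distribution.

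Section 2 gives the model and the theorem. Section 3 proves the theorem from one lemma, whose proof is in Appendix A; these two passages are the whole argument. Section 4 deduces the correctness of the discovery algorithm, and section 5 concludes. Appendix B allows one disturbance to be gaussian.

## 2 LINEAR ACYCLIC MODELS

A random vector $\mathbf{x}=(x_1,\ldots,x_n)^T$ follows a *linear non-gaussian acyclic model* (LiNGAM) if it has the following properties:

1. For a real matrix $\mathbf{B}=(b_{ij})$, a constant vector $\mathbf{c}$ and a random vector $\mathbf{e}$ of disturbances,
$$\mathbf{x}=\mathbf{B}\mathbf{x}+\mathbf{e}+\mathbf{c}. \tag{1}$$

2. Some ordering of the variables, called a *causal order*, makes $\mathbf{B}$ strictly lower triangular.

3. The disturbances $e_1,\ldots,e_n$ are mutually independent, and none is gaussian.

Throughout, constants count as gaussian variables of variance zero. Shimizu et al. (2005) also take the disturbances to be continuous, which we will not need.

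**Theorem 1** *Let $\mathbf{x}$ follow a LiNGAM with matrix $\mathbf{B}$. Let $\mathbf{B}'$ be any real $n\times n$ matrix with zero diagonal such that $\mathbf{I}-\mathbf{B}'$ is invertible and $(\mathbf{I}-\mathbf{B}')\mathbf{x}$ has mutually independent components. Then $\mathbf{B}'=\mathbf{B}$.*

This gives identifiability of the full model. The conditions on $\mathbf{B}'$ involve only the distribution of $\mathbf{x}$. They therefore hold for the matrix of any other LiNGAM with that distribution, whatever its causal order. So the distribution determines $\mathbf{B}$, and with it the graph and the set of causal orders.

It also determines the distribution of $\mathbf{e}+\mathbf{c}=(\mathbf{I}-\mathbf{B})\mathbf{x}$. Separating these two terms requires a convention. Under the usual one, that disturbances have mean zero, we get $\mathbf{c}=(\mathbf{I}-\mathbf{B})E\mathbf{x}$ and the distribution of each $e_i$.

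## 3 MODEL IDENTIFICATION USING A SINGLE COLUMN

We now prove Theorem 1. Absorb $\mathbf{c}$ into $\mathbf{e}$, which preserves property 3, and number the variables in a causal order for $\mathbf{B}$. Then $\mathbf{x}=\mathbf{A}\mathbf{e}$, where $\mathbf{A}=(\mathbf{I}-\mathbf{B})^{-1}$ is lower triangular with ones on the diagonal. The disturbances of the competing model are

$$\mathbf{y}=(\mathbf{I}-\mathbf{B}')\mathbf{x}=\mathbf{M}\mathbf{e},\qquad \mathbf{M}=(\mathbf{I}-\mathbf{B}')\mathbf{A}=\mathbf{I}+(\mathbf{B}-\mathbf{B}')\mathbf{A}, \tag{2}$$

and $\mathbf{M}$ is invertible.

Suppose that $\mathbf{B}'\neq\mathbf{B}$, and let $j$ be the *last* column in which they differ. For every $i$,

$$\sum_k (b_{ik}-b'_{ik})\,a_{kj}=b_{ij}-b'_{ij}, \tag{3}$$

because the first factor vanishes for $k>j$ and the second for $k<j$. The right side is zero for $i=j$, and non-zero for some $i\ne j$. By (2), column $j$ of $\mathbf{M}$ thus has two non-zero entries, $m_{jj}=1$ and $m_{ij}=b_{ij}-b'_{ij}$.

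However, when an invertible matrix maps independent variables to independent variables, an input that enters two outputs must be gaussian (Lemma 1, proved in Appendix A). Hence $e_j$ is gaussian, contrary to property 3. This proves the theorem. ∎

For example, let $x_1=e_1$ and $x_2=bx_1+e_2$, and let the competing model have only the reverse edge, with coefficient $b'\ne0$. Then $j=2$. Indeed, $e_2$ enters both $y_1=(1-bb')e_1-b'e_2$ and $y_2=be_1+e_2$.

## 4 CORRECTNESS OF THE DISCOVERY ALGORITHM

The algorithm of Shimizu et al. (2005) starts from an ICA solution, that is, an invertible matrix $\mathbf{W}$ such that $\mathbf{W}\mathbf{x}$ has independent components. One such matrix is $\mathbf{I}-\mathbf{B}$. The algorithm reorders the rows of $\mathbf{W}$ to clear the diagonal of zeros, and then rescales the rows to make the diagonal entries one. Theorem 1 shows that, for any exact ICA solution, *there is exactly one such reordering, and the result is $\mathbf{I}-\mathbf{B}$.*

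A suitable reordering exists because some term in the expansion of $\det\mathbf{W}$ is non-zero. Take any one. Reordering and rescaling preserve invertibility and independence, so the result is $\mathbf{I}-\mathbf{B}'$ for a matrix $\mathbf{B}'$ as in Theorem 1. It therefore equals $\mathbf{I}-\mathbf{B}$. In particular, the row placed in position $i$ is a multiple of row $i$ of $\mathbf{I}-\mathbf{B}$. An invertible $\mathbf{W}$ cannot have two such rows, so the reordering is unique.

The two ingredients of the original argument, identifiability of $\mathbf{W}$ up to order and scale and uniqueness of the row permutation, thus appear here as consequences.

## 5 CONCLUSIONS

The identifiability of LiNGAM follows from one column of a matrix product and one three-term recurrence. Compared with the Hessian proof, this removes the whitening, the differentiation, the eigenvalue argument and the permutation lemma. Zeros of the characteristic function need no separate treatment, since the recurrence holds on the whole line. Discrete disturbances and disturbances of infinite variance are covered by the same argument.

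Identifiability in this generality was already known from the classical theory (see Forré 2026), so the contribution is the proof. The steps that we have not seen elsewhere are the choice of column in section 3 and the one-step passage, for any number of variables, from (4) to (6) below. The earlier ideas behind that passage are credited in Appendix A.

## A PROOF THAT A SHARED DISTURBANCE IS GAUSSIAN

The statement below is the invertible case of the Darmois–Skitovich theorem. In our proof, identity (4) is a multiplicative, derivative-free form of the vanishing mixed derivative used by Theis (2004). Feller (1971, sections III.4 and XV.8) treats two variables by a related second-difference argument. Equation (6) is the functional equation behind the theorem of Kac (1939) and Bernstein (1941), and solving it on a dyadic grid is a classical device. None of these results is assumed.

**Lemma 1** *Let $\mathbf{M}$ be an invertible real matrix, and suppose that each of $\mathbf{e}$ and $\mathbf{y}=\mathbf{M}\mathbf{e}$ has mutually independent components. If column $j$ of $\mathbf{M}$ has at least two non-zero entries, then $e_j$ is gaussian.*

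Proof: Put $\xi=e_j$. After reordering and rescaling the components of $\mathbf{y}$, we have

$$y_1=\xi+u,\qquad y_2=\xi+v,$$

where $u$ and $v$ are linear combinations of the other components of $\mathbf{e}$. Thus $\xi$ is independent of the pair $(u,v)$. Write $\langle z\rangle=E\exp(\mathrm{i}z)$ for a real random variable $z$, and let $\varphi(t)=\langle t\xi\rangle$. Note that $\varphi(-t)=\overline{\varphi(t)}$.

First, we derive the recurrence. For all real $s$ and $t$,

$$\langle t\xi+sy_1\rangle\,\langle t\xi-sy_2\rangle=\langle t\xi\rangle\,\langle t\xi+sy_1-sy_2\rangle. \tag{4}$$

To check this, use invertibility to write $t\xi=\sum_k w_ky_k$, and factor each bracket over the independent $y_k$. On either side, $y_1$ contributes $\langle w_1y_1\rangle\langle(w_1+s)y_1\rangle$, $y_2$ contributes $\langle w_2y_2\rangle\langle(w_2-s)y_2\rangle$, and every other $y_k$ contributes $\langle w_ky_k\rangle^2$.

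Factoring (4) instead by the independence of $\xi$ and $(u,v)$ gives

$$\varphi(t+s)\,\varphi(t-s)\,\langle su\rangle\langle -sv\rangle=\varphi(t)^2\,\langle su-sv\rangle. \tag{5}$$

By continuity, there is a $\delta>0$ such that $\varphi(s)$, $\langle su\rangle$ and $\langle -sv\rangle$ have positive real parts for $0\le s\le\delta$. At $t=0$, equation (5) reads $\langle su-sv\rangle=|\varphi(s)|^2\langle su\rangle\langle -sv\rangle$. Substituting this back and cancelling, we obtain

$$\varphi(t+s)\,\varphi(t-s)=|\varphi(s)|^2\,\varphi(t)^2\qquad(t\in\mathbb{R},\ 0<s\le\delta). \tag{6}$$

Next, we solve the recurrence. For $0<s\le\delta$, write $\varphi(s)=\exp(\mathrm{i}\alpha_s-\beta_s)$ with $|\alpha_s|<\pi/2$ and $\beta_s\ge0$. Then

$$\varphi(ks)=\exp(\mathrm{i}k\alpha_s-k^2\beta_s),\qquad k=0,1,2,\ldots \tag{7}$$

This is clear for $k=0,1$. Equation (6) at $t=ks$ gives the induction step, since $2k-(k-1)=k+1$ and $2+2k^2-(k-1)^2=(k+1)^2$.

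Applying (7) with step $s/2$ and $k=2$ shows that $\beta_s=4\beta_{s/2}$ and $\alpha_s=2\alpha_{s/2}$. (The two angles agree modulo $2\pi$, and both lie in $(-\pi,\pi)$.) So $\mu=\alpha_s/s$ and $\sigma^2=2\beta_s/s^2$ take the same values for all of $s=\delta,\delta/2,\delta/4,\ldots$, and (7) becomes

$$\varphi(t)=\exp(\mathrm{i}\mu t-\sigma^2t^2/2)$$

at every point $t=k\delta/2^m$ with integers $k,m\ge0$. This extends to all $t\geq0$ by continuity, and to $t<0$ by conjugation. Hence $\xi$ is gaussian. ∎

## B EXTENSION TO ONE GAUSSIAN DISTURBANCE

It is known that one gaussian disturbance can be allowed (see Forré 2026, Corollary 7.32). The same calculation gives this extension. Replace property 3 by the assumption that the disturbances are independent and non-constant, and that at most one is gaussian.

If $\mathbf{B}'\ne\mathbf{B}$, section 3 yields a disturbance $e_j$ that enters two components of $\mathbf{y}$ and is therefore gaussian. Every other disturbance is then non-gaussian, so by Lemma 1 it enters at most one component of $\mathbf{y}$. The remainders $u$ and $v$ in Appendix A consequently involve disjoint sets of disturbances, and are independent.

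Thus $\langle su-sv\rangle=\langle su\rangle\langle -sv\rangle$, and (5) with $t=0$ and $s=\delta$ gives $|\varphi(\delta)|=1$. This forces $\sigma^2=0$, so $e_j$ is constant, a contradiction. Theorem 1 therefore holds under the weaker assumption as well. ∎
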